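\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\brk}{\mathbin{\#}}

\begin{document}
\title{When does the search for a finite countermodel stop?
A dichotomy for outermost rewriting of counters and stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves a term-rewriting system safe by
searching for a finite model of a first-order translation. The search may run
forever even when the system is safe. We ask whether this can be foreseen, and
we answer the question for outermost rewriting of tuples of counters and
stacks, with initial and unsafe terms given by finitely many linear patterns.

The existence of a finite countermodel is decidable for a rule format exactly
when the sets of arguments that can be tested for zero form a chain and there
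is at most one stack, which takes part in every test. For these formats the
absence of a finite countermodel always has a finite certificate, a run in
which the counters hold polynomials. For those without a stack, with the
format part of the input, the problem is Ackermann-complete.
\end{abstract}

\section{Introduction}

Safety of infinite-state systems is undecidable in general, so a
general-purpose verifier must sometimes fail to answer. A user whose verifier
has been running for hours would like to know whether there is any point in
waiting.

In this paper we study this question for the finite countermodel method (FCM).
The method describes the reachable states by first-order axioms and asks a
generic model finder for a finite structure in which the axioms hold and no
unsafe state is marked as reachable. It comes from the analysis of security
protocols \cite{Sel,GL}. Lisitsa applied it to lossy channel systems and
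parameterized systems \cite{LisA,LisB}, and then to term rewriting \cite{Lis}.
These papers give conditions under which the search succeeds. They give no way
of recognizing that it will not, and one of the experiments in \cite{Lis} ends
without an answer after 40000 seconds.

We start from another experiment of \cite{Lis}, the readers-writers system.
Its rules act at the root of a term $state(x,y)$ whose arguments are numerals,
and they are translated with a unary reachability predicate. One rule requires
$y=0$ and another requires $x=y=0$, but no rule requires only $x=0$. The tests
are thus \emph{nested}. We show that nesting is exactly what makes the outcome
of FCM predictable. For rules that rewrite each argument as a counter or a
stack, the existence of a finite countermodel is decidable if the tests are
nested and there is at most one stack, included in every test. It is
undecidable for every other format. With nested tests, no stack and an
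unbounded number of counters, it is Ackermann-complete.

A small example shows the idea. Take the rules
\[
\begin{array}{c}
a\colon\ p(x,y)\to p(s(x),s(y)),\qquad b\colon\ p(x,y)\to p(s(x),y),\\[2pt]
c\colon\ p(s(x),s(y))\to p(x,y).
\end{array}
\]
They preserve $x\ge y$, so $p(0,s(0))$ is not reachable from $p(0,0)$. Now let
$X$ be a formal number of repetitions and consider the sequence
\begin{equation}\label{eq:intro}
(0,0)\xrightarrow{a^X}(X,X)\xrightarrow{b^Xa}(2X+1,X+1)
\curvearrowright (X,X+1)\xrightarrow{c^X}(0,1).
\end{equation}
The step $\curvearrowright$ is not a rewriting step. However, $2X+1$ and $X$
are nonconstant polynomials that agree at $X=-1$. In any given finite
structure the corresponding numerals have the same value as soon as $X+1$ is
sufficiently large and divisible. Hence there is no finite countermodel. We
prove that, for nested formats, every failure of FCM is explained by a
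sequence of this kind, provided that loops may be nested and polynomials may
have several variables.

\section{Preliminaries}

\subsection{Rewriting systems and their translation}

We use a constant $0$, unary function symbols, and a finite set $Q$ of
\emph{control symbols} of a common arity $m$. For a word
$u=\gamma_1\cdots\gamma_k$ of unary symbols, $u(t)$ stands for
$\gamma_1(\cdots\gamma_k(t)\cdots)$.

\begin{definition}[Formats]
A \emph{format} is a tuple $\langle\Gamma_1,\dots,\Gamma_m,{\cal Z}\rangle$,
where the $\Gamma_i$ are nonempty finite sets of unary symbols and ${\cal Z}$
is a family of subsets of $\{1,\dots,m\}$ with $\emptyset\in{\cal Z}$.
Argument $i$ is a \emph{counter} if $|\Gamma_i|=1$ and a \emph{stack}
otherwise. A \emph{rule} of this format is
\[
p(u_1(t_1),\dots,u_m(t_m))\to q(v_1(t_1),\dots,v_m(t_m)),
\]
where $p,q\in Q$, $u_i,v_i\in\Gamma_i^*$ and, for some $Z\in{\cal Z}$, the
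term $t_i$ is $0$ if $i\in Z$ and the variable $x_i$ otherwise. The format is
\emph{nested} if ${\cal Z}$ is linearly ordered by inclusion, there is at most
one stack, and the stack, if present, belongs to every nonempty
$Z\in{\cal Z}$.
\end{definition}

A \emph{pattern} is a term $q(u_1(t_1),\dots,u_m(t_m))$ with
$u_i\in\Gamma_i^*$ and $t_i\in\{0,x_i\}$. A \emph{configuration} is a ground
pattern, and we read its counters as natural numbers. An \emph{instance}
$P=\langle B_I,{\cal R},B_U\rangle$ consists of a finite set ${\cal R}$ of
rules and two finite sets of patterns. Configurations matching $B_I$ are
\emph{initial}, and those matching $B_U$ are \emph{unsafe}. The instance is
\emph{safe} if no initial configuration rewrites, in zero or more steps, to an
unsafe one.

We use the translation that \cite{Lis} gives for outermost rewriting. The set
$\Phi_P$ consists of the universal closures of $R(t)$ for $t\in B_I$ and of
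$R(t)\to R(t')$ for the rules $t\to t'$. The formula $\psi_P$ is
$\bigvee_{t\in B_U}\exists\bar x\,R(t)$. A \emph{countermodel} for $P$ is a
model of $\Phi_P\cup\{\neg\psi_P\}$.

A set of configurations is \emph{regular} if a tree automaton recognizes it.
Equivalently, there are morphisms $\eta_i$ from $\Gamma_i^*$ onto finite
monoids $D_i$ such that membership of $q(w_1(0),\dots,w_m(0))$ depends only on
$q$ and the $\eta_i(w_i)$. An \emph{invariant} is a set of configurations that
contains all initial ones, contains no unsafe one, and is closed under
rewriting.

\subsection{Machines}

A \emph{machine} has finitely many states, a stack, and $d\ge0$ counters over
$\N$. Each of its finitely many transitions changes the state and performs one
of the operations $\op{nop}$, $\op{inc}_i$, $\op{dec}_i$, $\op{push}_\gamma$,
$\op{pop}_\gamma$, $\op{zero}_l$, where $1\le i,l\le d$. The test
$\op{zero}_l$ requires the stack to be empty and counters $1,\dots,l$ to be
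zero. It has \emph{level} $l$, and all other operations have level $0$. We
write $q(\zero)$ for the configuration with state $q$, empty stack and zero
counters. A machine is \emph{stack-free} if it has no push or pop. A
stack-free machine without tests is a vector addition system with states
(VASS).

Let $A_0(x)=x+1$, $A_{k+1}(x)=A_k^{x+1}(1)$ and $\mathit{Ack}(k)=A_k(k)$. The
class \textsc{Ackermann} consists of the problems decidable in time
$\mathit{Ack}(\kappa(\mbox{input size}))$ for some primitive recursive
$\kappa$. Completeness refers to primitive recursive reductions, and hard
problems are not primitive recursive \cite{Sch}.

\subsection{Well-quasi-orders}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence
has an infinite nondecreasing subsequence. Finite sets under equality and $\N$
under $\le$ are wqos, and so are finite products and finite disjoint unions of
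wqos. Consider finite ordered labelled trees in which comparable labels have
equally many children. A tree $T$ \emph{embeds} in $T'$ if $T'$ has a node
$\nu$ whose label is at least that of the root of $T$ and, for each $i$, the
$i$-th subtree of that root embeds in the $i$-th subtree of $\nu$. By
Kruskal's theorem \cite{Kru}, embedding is a wqo if the order on labels is.

\section{Deciding the existence of a finite countermodel}

\subsection{Basic problem}

A complete finite model finder succeeds on $P$ exactly when the following
question has a positive answer.

\begin{problem}\label{prob}\mbox{}
\begin{description}
\item[Given:] An instance $P=\langle B_I,{\cal R},B_U\rangle$.
\item[Question:] Does $P$ have a finite countermodel?
\end{description}
\end{problem}

For $n\ge1$, an \emph{$n$-jump} changes the value of one counter from $a$ to
$b$, where $a,b\ge n$ and $a\equiv b\pmod n$. An \emph{$n$-run} of a rewriting
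system or a machine is a sequence of ordinary steps and $n$-jumps. An $n$-run
is also an $n'$-run for every divisor $n'$ of $n$.

The first equivalence below is the known correspondence between finite models
and regular invariants (cf.\ \cite{Lis,KMF}). We include a proof for our
setting.

\begin{proposition}\label{prop:inv}
An instance has a finite countermodel iff it has a regular invariant. If there
is at most one stack, this holds iff for some $n$ no $n$-run leads from an
initial to an unsafe configuration.
\end{proposition}

\begin{proof}
In a finite countermodel, the configurations that satisfy $R$ form a regular
invariant. Conversely, let $J$ be a regular invariant with morphisms
$\eta_i\colon\Gamma_i^*\to D_i$. Take the domain
$Q\times D_1\times\dots\times D_m$. Interpret $0$ as $(q_0,1,\dots,1)$ for any
$q_0$. Let a unary symbol $\gamma$ multiply the $D_i$-component on the left by
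$\eta_i(\gamma)$ for each $i$ with $\gamma\in\Gamma_i$. Let $q\in Q$ return
the tuple whose first component is $q$ and whose $D_i$-component is that of
the $i$-th argument. Interpret $R$ as the set of values of members of $J$. A
configuration then satisfies $R$ iff it lies in $J$. Given an assignment,
choose $w_i\in\Gamma_i^*$ so that $\eta_i(w_i)$ is the $D_i$-component of
$x_i$. Every pattern, and so each side of a rule, has the same value as its
instance under $x_i:=w_i(0)$. Thus the structure is a countermodel.

Given a regular invariant, choose $n$ so that $\eta_i(\gamma)^n$ is idempotent
for every counter $i$ with $\Gamma_i=\{\gamma\}$. The invariant is closed
under $n$-jumps, so no $n$-run leaves it.

Conversely, suppose that the set $J$ reached by $n$-runs from the initial
configurations contains no unsafe one. Then $J$ is an invariant. Identify
counter values related by an $n$-jump, which leaves $2n$ classes. Keeping the
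control symbol and these classes in a finite control turns ${\cal R}$ into a
pushdown system. Its runs lift to $n$-runs, because before each rule
application jumps can move the counters anywhere within their classes. So $J$
is the preimage of the set that the pushdown system reaches from a regular
set. That set is regular by B\"uchi's theorem \cite{Buc}, and so is $J$.\qed
\end{proof}

\subsection{Translation into machines}

For states $p,q$ of a machine, write $p\leadsto q$ if for every $n\ge1$ there
is an $n$-run from $p(\zero)$ to $q(\zero)$.

\begin{proposition}\label{prop:machine}
From an instance $P$ of a nested format one can compute in polynomial time a
machine and states $p,q$ such that $P$ has no finite countermodel iff
$p\leadsto q$. If the format has no stack, the machine is stack-free.
\end{proposition}

\begin{proof}
Add an unused counter to every nonempty $Z\in{\cal Z}$. The counters can then
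be numbered so that each nonempty $Z$ consists of the stack, if any, and
counters $1,\dots,l$ for some $l\ge1$. Replace each rule by a chain of
transitions through new states. The chain removes the words $u_i$, performs
$\op{zero}_l$ if $Z\ne\emptyset$, and adds the words $v_i$. From a new state
$p$, generate exactly the initial configurations by pushes and increments.
Dually, let exactly the unsafe configurations be emptied by pops and
decrements on the way to a new state $q$.

Each $n$-run from an initial to an unsafe configuration gives an $n$-run from
$p(\zero)$ to $q(\zero)$. For the converse we move the jumps out of the new
states. A jump followed by an increment of the same counter can be replaced by
an increment followed by a jump. A decrement followed by a jump of the same
counter can be replaced by a jump followed by a decrement. A jump commutes
with operations that do not involve its counter, and a test adjacent to it
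cannot involve that counter, which is positive. So jumps in a removing part
move to its beginning, and jumps in an adding part move to its end. Now apply
Proposition~\ref{prop:inv}.\qed
\end{proof}

\subsection{Symbolic paths}

Fix a machine with $d$ counters, and variables $X_1,\dots,X_d$. All our
polynomials have degree at most one in each variable. We write $f(a)$ for the
value of $f$ when all variables equal $a$, and $f[j{:=}a]$ for the
substitution of $a$ for $X_j$ alone.

A \emph{type} is a pair $(l,S)$ with $0\le l\le d$ and
$S\subseteq\{1,\dots,d\}$; we call $l$ its level. Let $V(l,S)$ be the set of
$d$-tuples of polynomials in the variables $X_j$, $j\in S$, with coefficients
in $\N$, whose first $l$ coordinates are zero. A \emph{symbolic configuration}
of type $(l,S)$ is $q(v)$, where $q$ is a state and $v\in V(l,S)$. It does not
record the stack. We put $q(v)+e=q(v+e)$. We write $c\le c'$ if $c'=c+e$ for
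some $e\in V(l,S)$, and denote this $e$ by $c'-c$. On each type $\le$ is a
wqo.

\begin{definition}[Paths]
A \emph{path} of type $(l,S)$ is a nonempty sequence of symbolic
configurations of that type in which consecutive members $c,c'$ are joined by
one of the following \emph{steps}.
\begin{enumerate}
\item A \emph{transition} of level $l$ from the state of $c$ to that of $c'$.
It changes the vector by its usual effect on the counters.
\item A \emph{jump}. It only replaces one coordinate $f$ by $f'$, where $f$
and $f'$ are nonconstant and $f(-1)=f'(-1)$.
\item A \emph{descent}, if $l>0$. Its \emph{body} is a path of type $(l-1,S)$
from $c$ to $c'$.
\item A \emph{loop} $[\alpha]_j$, where $j\in S$ and $c[j{:=}0]=c'[j{:=}0]$.
Its \emph{body} $\alpha$ is a path of type $(l,S\setminus\{j\})$ from
$c[j{:=}1]$ to $c'[j{:=}1]$.
\item A \emph{break}, which imposes no condition on $c$ and $c'$.
\end{enumerate}
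Each break has one of the names $1,2,\#$. Each name occurs at most once in a
path, bodies included, and no break occurs anywhere inside a loop.
\end{definition}

The definition is by induction on $l+|S|$. A path of type $(l,S)$ also has
type $(l,S')$ for $S'\supseteq S$. Breaks are placeholders and will not occur
in certificates.

A path of type $(l,S)$ can be \emph{shifted} by any $e\in V(l,S)$: add $e$ to
its configurations, shift the bodies of descents by $e$, and shift the body of
each loop $[\alpha]_j$ by $e[j{:=}1]$. Each clause of the definition is
preserved, so the result is a path of the same type.

The stack is handled by a separate condition, which pairs a loop that pushes
with a loop that pops. Let $\alpha\brk\beta$ denote the paths $\alpha$ and
$\beta$ joined by a break named $\#$.

\begin{definition}[Balanced paths, witnesses]
The \emph{balanced} paths are defined inductively as the paths of the
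following forms:
\begin{description}
\item[(B0)] no step, or a single jump, break, or transition other than a push
or pop;
\item[(B1)] a single descent with a balanced body;
\item[(B2)] $\pi\pi'$ with $\pi$ and $\pi'$ balanced;
\item[(B3)] $\op{push}_\gamma\,\pi\,\op{pop}_\gamma$ with $\pi$ balanced;
\item[(B4)] $[\alpha]_j\,\pi\,[\beta]_j$ with $\pi$ and $\alpha\brk\beta$
balanced.
\end{description}
A \emph{witness} for $(p,q)$ is a balanced path of type $(d,\{1,\dots,d\})$
from $p(\zero)$ to $q(\zero)$ without breaks.
\end{definition}

These clauses do not mention the vectors, so shifting preserves balance.

\begin{proposition}[Soundness]\label{prop:sound}
If $(p,q)$ has a witness, then $p\leadsto q$. For a stack-free machine this
holds even without the requirement of balance.
\end{proposition}

\begin{proof}
Fix $n$ and let $N=2n-1$. Let $W(\pi)$ be the word of transitions obtained
from a path $\pi$ by recursively replacing each descent by its body and each
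loop by $N$ copies of its body, and omitting jumps and breaks.

First ignore the stack. Let $\pi$ be a path of type $(l,S)$ from $c$ to $c'$
without breaks, and let $v\in V(l,\emptyset)$. We claim that $W(\pi)$,
interleaved with $n$-jumps, leads from $c(N)+v$ to $c'(N)+v$. We use induction
on $l+|S|$, and it suffices to treat one step. A transition is enabled because
all values are nonnegative and the first $l$ are zero. For a jump from $f$ to
$f'$ we have $f(N),f'(N)\ge N\ge n$ and
$f(N)\equiv f(-1)=f'(-1)\equiv f'(N)\pmod n$, and adding $v$ preserves both
facts. A descent is covered by the induction hypothesis. For a loop
$[\alpha]_j$ write $c=c_0+X_je$ and $c'=c_0+X_je'$ with $c_0,e,e'$ free of
$X_j$, so that $\alpha$ leads from $c_0+e$ to $c_0+e'$. For $k=1,\dots,N$
apply the induction hypothesis to $\alpha$ and the vector
\[
v+(N-k)\,e(N)+(k-1)\,e'(N).
\]
These $N$ runs fit together and lead from $c(N)+v$ to $c'(N)+v$. This proves
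the claim, and with it the stack-free case.

If $\pi$ is balanced and has level $0$, then the pushes and pops of $W(\pi)$
are well matched. This follows by induction on the definition of balance. For
(B4), note that if $uu'$ and $w$ are well matched then so is $uwu'$, and hence
so is $u^Nw(u')^N$. The same kind of induction shows that every descent in a
balanced path, at any depth, has a balanced body. So for a witness $\pi$ the
word $W(\pi)$ is a concatenation of tests and well-matched words without
tests. All its stack operations are therefore enabled, and the stack is empty
at each test and at the end.\qed
\end{proof}

\subsection{Combining paths}

We now adapt the amalgamation of runs \cite{Jan,LPSS,Gut} to symbolic paths.
The additional feature is that inserted pieces may be repeated a formal number
of times.

Equip each balanced path with a parse tree, in which (B0) and (B1) give
leaves, (B2) gives binary nodes, and (B3) and (B4) give unary nodes with child
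$\pi$. Each node spans a factor of the path. Its label consists of:
\begin{itemize}
\item the clause used and its finite data, namely the kind of step, the
transitions, the coordinate of a jump, the name of a break, or the index $j$;
\item the sources and targets of the factors spanned by the node and by its
children;
\item for (B1) the body, and for (B4) the path $\alpha\brk\beta$, each with
its own parse tree.
\end{itemize}
We define $\sqsubseteq$ on parsed paths of type $(l,S)$ by induction on
$l+|S|$. Labels are compared by equality on the finite data, by $\le$ on
configurations, and by $\sqsubseteq$ on the paths of smaller type. We put
$\pi\sqsubseteq\pi'$ if the two paths contain the same break names, the source
and target of $\pi$ are at most those of $\pi'$, and the tree of $\pi$ embeds
in that of $\pi'$. By induction and Kruskal's theorem, $\sqsubseteq$ is a wqo
on each type.

\begin{lemma}[Combination]\label{lem:comb}
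Let $\pi_0\sqsubseteq\pi_k$ for $k=1,\dots,r$ be parsed paths of type $(l,S)$.
Let $j\in\{1,\dots,d\}\setminus S$ and $\lambda_1,\dots,\lambda_r\in\{1,X_j\}$.
Then there is a balanced path $\hat\pi$ of type $(l,S\cup\{j\})$ whose breaks
have the same names and levels as those of $\pi_0$, and whose source, target,
and sources and targets of breaks are given by
\begin{equation}\label{eq:comb}
\hat c=c_0+\sum_{k=1}^r\lambda_k\,(c_k-c_0),
\end{equation}
where $c_k$ is the corresponding configuration of $\pi_k$.
\end{lemma}

\begin{proof}
We use induction on $l+|S|$ and, within a type, on the size of the tree of
$\pi_0$. Write $\pi_k=\alpha_k\rho_k\beta_k$, where $\rho_k$ is spanned by the
node to which the embedding sends the root of $\pi_0$. The embedding sends
each break to the unique break with the same name. So $\alpha_k$ and $\beta_k$
contain no breaks, and the factor spanned by each child of the root is
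$\sqsubseteq$ the factor spanned by the corresponding child in $\rho_k$.

\emph{Step 1.} We construct a path $\hat\rho$ as required, but for $\rho_k$ in
place of $\pi_k$. Apply (\ref{eq:comb}) to all configurations in the label of
the root. We have $\hat c\ge c_0$, so coefficients stay nonnegative and
nonconstant coordinates stay nonconstant. The formula acts coordinatewise and
is an affine combination. It therefore preserves any relation $f'=f+a$, with
$a$ a fixed integer, and any relation $f(-1)=f'(-1)$, that holds in all $r+1$
labels. It also commutes with the substitutions $[h{:=}0]$ and $[h{:=}1]$ for
$h\in S$.

This settles (B0). For (B1) apply the induction hypothesis to the bodies. For
(B2) and (B3) apply it to the children and reassemble; the endpoints agree
because they are given by the same formula. For (B4), let
$\pi_0=[\alpha]_h\,\pi\,[\beta]_h$. The induction hypothesis for the child
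gives a path $\pi'$. For the label, of type $(l,S\setminus\{h\})$, it gives a
balanced path whose only break is $\#$, at level $l$. That path has the form
$\hat\alpha\brk\hat\beta$. Since (\ref{eq:comb}) commutes with both
substitutions, $\hat\rho=[\hat\alpha]_h\,\pi'\,[\hat\beta]_h$ is a balanced
path with the required endpoints.

\emph{Step 2.} Let $c$ be the source of $\pi_0$. Then $\alpha_k$ leads from
$c+e_k$ to $c+e_k'$ for some $e_k,e_k'\in V(l,S)$. Take $\alpha_k$ itself if
$\lambda_k=1$, and the loop $[\alpha_k]_j$ if $\lambda_k=X_j$. In both cases
we have a path from $c+\lambda_ke_k$ to $c+\lambda_ke_k'$. Let $\alpha_k'$ be
its shift by
\[
\sum_{i<k}\lambda_ie_i'+\sum_{i>k}\lambda_ie_i .
\]
Then $\alpha_1'\cdots\alpha_r'$ leads from $c+\sum_k\lambda_ke_k$, the
required source, to $c+\sum_k\lambda_ke_k'$, the source of $\hat\rho$. Treat
the $\beta_k$ in the same way, in the opposite order, and put
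\[
\hat\pi=\alpha_1'\cdots\alpha_r'\;\hat\rho\;\beta_r'\cdots\beta_1'.
\]
In the parse tree of $\pi_k$, the subtree for $\rho_k$ may be replaced by any
other parse tree, in particular by a single break. So surrounding a balanced
path with $\alpha_k'$ and $\beta_k'$ preserves balance, directly if
$\lambda_k=1$ and by (B4) if $\lambda_k=X_j$. Hence $\hat\pi$ is balanced. Its
breaks are those of $\hat\rho$.\qed
\end{proof}

\subsection{Completeness of witnesses}

The number of jumps needed in an $n$-run can grow with $n$
(Example~\ref{ex:four}), so we cannot treat all of them as breaks. Instead we
remove one counter at a time, starting with the one that occurs in the fewest
tests. Between two of its tests it needs only two jumps, and the jumps of the
other counters are made symbolic by induction.

\begin{theorem}\label{th:witness}
For any states $p,q$ of a machine, $p\leadsto q$ iff $(p,q)$ has a witness.
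\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. We prove the other by induction
on $d$, for all machines at once. For $d=0$ there are no jumps, and a run from
empty stack to empty stack is a witness. Let $M$ have $d\ge1$ counters, let
$S=\{1,\dots,d-1\}$, and let $M^-$ be $M$ without its $\op{zero}_d$
transitions.

\emph{Step 1: removing the outermost test.} Let $E_k$ be the set of pairs
$(r,r')$ such that $M^-$ has a $k!$-run from $r(\zero)$ to $r'(\zero)$. These
finite sets decrease with $k$, so for large $k$ the set $E_k$ is the relation
$\leadsto$ of $M^-$. For such $k$, cut a $k!$-run of $M$ from $p(\zero)$ to
$q(\zero)$ at its $\op{zero}_d$ transitions. This connects $p$ to $q$ by such
transitions and by pairs related by $\leadsto$ in $M^-$. Each pair will become
a descent. It is therefore enough to prove the following.
\begin{quote}
If $p\leadsto q$ in $M^-$, then there is a balanced path of type
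$(d-1,S\cup\{d\})$ from $p(\zero)$ to $q(\zero)$ without breaks.
\end{quote}

\emph{Step 2: moving counter $d$ into the state.} For $n\ge1$ define a machine
$M_n$ with $d-1$ counters. Its states are the triples $(r,\varphi,a)$, where
$r$ is a state of $M^-$ and $\varphi\in\{1,2,3\}$ is a \emph{phase}. In phases
1 and 3 we have $a\in\{0,\dots,n\}$, and in phase 2 we have $a\in\Z/n\Z$.
Within a phase, $M_n$ copies the transitions of $M^-$, except that
$\op{inc}_d$ and $\op{dec}_d$ become $\op{nop}$ transitions that update $a$
within its range. There are also $\op{nop}$ transitions, called
\emph{switches}, from $(r,1,n)$ to $(r,2,0)$ and from $(r,2,0)$ to $(r,3,n)$.

Take a $k!$-run of $M^-$ from $p(\zero)$ to $q(\zero)$, with $k\ge n$. Counter
$d$ can pass between values below $n$ and values at least $n$ only through the
value $n$. If it never equals $n$, it never jumps, and we obtain a $k!$-run of
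$M_n$ in phase 1. Otherwise switch at the first and at the last moment when it
equals $n$. All its jumps lie between these moments and are invisible modulo
$n$. One of the two cases occurs for infinitely many $k$. Hence in $M_n$
\[
(p,1,0)\leadsto(q,1,0)\quad\mbox{or}\quad(p,1,0)\leadsto(q,3,0).
\]
By the induction hypothesis one of these pairs has a witness $\sigma_n$, of
type $(d-1,S)$.

\emph{Step 3: restoring counter $d$.} We turn $\sigma_n$ into a path $\tau_n$
of $M^-$ by restoring the original states and transitions and supplying a
$d$-th coordinate. A loop and its body begin and end in one and the same
state, and the phase never decreases. So every loop lies within one phase, and
switches occur outside all loops.

In phases 1 and 3, use the constant $a$ from the state as the new coordinate.
This respects all conditions on steps. If some $\sigma_n$ has no switch, we are
done. So assume that each $\sigma_n$ has exactly two switches.

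For steps in phase 2 define the effect $\Delta$, a polynomial over $\Z$. For a
transition it is the original effect on counter $d$, for a jump it is $0$, and
for a descent it is the effect of the body. Put
$\Delta([\alpha]_j)=X_j\Delta(\alpha)$, and sum effects along paths. By
induction, $\Delta$ is congruent modulo $n$, coefficient by coefficient, to
the change in the residue $a$. For a loop this holds because neither the loop
nor its body changes the residue.

Open up the descents that contain a switch, so that the part between the
switches is a sequence of steps in phase 2. Start it with the value
\[
f_n=Kn\prod_{j\in S}(1+X_j)
\]
and add the effect of each step in turn. Proceed in the same way inside
bodies: if the current value is $f$, the body of a descent starts with $f$,
and the body of $[\alpha]_j$ starts with $f[j{:=}1]$. Since $\Delta(\alpha)$
is free of $X_j$, the conditions on loops hold. Let $f_n'$ be the value just
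before the second switch.

A value inside loops whose indices form the set $T$ equals
$Kn2^{|T|}\prod_{j\in S\setminus T}(1+X_j)$ plus a polynomial in the variables
indexed by $S\setminus T$ that does not depend on $K$. Choose the integer $K$
so large that all these values have nonnegative coefficients and constant
terms at least $n$.

Replace the switches by breaks named 1 and 2. We obtain a balanced path
$\tau_n$ of $M^-$, of type $(d-1,S)$, from $p(\zero)$ to $q(\zero)$. Its
breaks change only coordinate $d$, the first from $n$ to $f_n$ and the second
from $f_n'$ to $n$. All coefficients of $f_n$ and $f_n'$ are divisible by $n$,
so
\[
\delta_n:=\bigl(f_n(-1)-n,\ f_n'(-1)-n\bigr)\in n\Z^2 .
\]

\emph{Step 4: turning the breaks into jumps.} All $\tau_n$ are paths of one
machine and have one type. By the wqo property there are $n_0$ and an infinite
set $H$ of factorials with $\tau_{n_0}\sqsubseteq\tau_n$ for all $n\in H$. Let
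$G$ be the subgroup of $\Z^2$ generated by the vectors $\delta_n-\delta_{n_0}$,
$n\in H$. In $\Z^2/G$ the class of $\delta_{n_0}$ is divisible by every
$n\in H$, and hence by every positive integer. In a finitely generated abelian
group only zero has this property. So $\delta_{n_0}\in G$, and
\begin{equation}\label{eq:signs}
\delta_{n_0}+\sum_{k=1}^r\varepsilon_k(\delta_{n_k}-\delta_{n_0})=0
\end{equation}
for some $n_1,\dots,n_r\in H$, not necessarily distinct, and signs
$\varepsilon_k=\pm1$. Choose $n^*\in H$ larger than $n_0$ and than the
constant terms of $f_{n_0}$ and $f_{n_0}'$. Append $n^*$ to the list twice,
once with each sign. This preserves (\ref{eq:signs}).

Apply Lemma~\ref{lem:comb} to the paths $\tau_{n_k}$ with $j=d$, taking
$\lambda_k=1$ if $\varepsilon_k=1$ and $\lambda_k=X_d$ if $\varepsilon_k=-1$.
The result is a balanced path of type $(d-1,S\cup\{d\})$ from $p(\zero)$ to
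$q(\zero)$, and its two breaks change only coordinate $d$. Since
$\lambda_k(-1)=\varepsilon_k$, equation (\ref{eq:signs}) says that at each
break the old and the new polynomial agree at $-1$. By the choice of $n^*$,
the monomial $X_d$ has a positive coefficient in all four polynomials. Both
breaks can therefore be replaced by jumps, which keeps the path balanced.\qed
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{th:main}
Problem~\ref{prob} is decidable for nested formats, by a single algorithm. It
is undecidable for each fixed format that is not nested.
\end{theorem}

\begin{proof}
For a nested format, search in parallel for a finite countermodel and for a
witness in the machine of Proposition~\ref{prop:machine}. Both are finite
objects that can be checked effectively. By Theorem~\ref{th:witness} exactly
one search succeeds.

Now fix a format that is not nested. Call argument $i$ \emph{testable without}
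$k$ if $i$ is a stack or some $Z\in{\cal Z}$ contains $i$ but not $k$. There
are two distinct arguments each testable without the other. Indeed, we can
take two stacks, or a stack and a member of a nonempty $Z$ that omits it, or
members of $Z\setminus Z'$ and $Z'\setminus Z$ for incomparable $Z,Z'$.

These two arguments simulate a deterministic two-counter Minsky machine step
by step, while all other arguments stay $0$. A stack with distinct letters
$\gamma,\gamma'$ holds the number $a$ as $\gamma^a\gamma'(0)$ and is tested by
matching $\gamma'$. A counter is tested with its set $Z$. Let the start
configuration be initial, and let the configurations in the accepting state be
unsafe. If the Minsky machine accepts, there is no countermodel. If it halts
and rejects, the reachable set is finite and is a regular invariant, so there
is a finite countermodel. Since two-counter machines simulate Turing machines
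\cite{Min}, no algorithm separates the accepting ones from the rejecting
ones.\qed
\end{proof}

\begin{note}
For nested formats the theorem turns FCM into a terminating procedure, which
returns either a finite countermodel or a proof that none exists. It does not
use a decision procedure for safety.
\end{note}

\subsection{Systems without a stack}

Without a stack we can determine the complexity. We use three results about
reachability of $q(\zero)$ from $p(\zero)$.
\begin{description}
\item[(R1)] For stack-free machines it is in \textsc{Ackermann}
\cite[Corollary VI.5]{GCL}.
\item[(R2)] For VASS it is \textsc{Ackermann}-hard \cite{CO,LerB}.
\item[(R3)] There is a primitive recursive $\kappa$ such that, if a VASS of
size $k$ has such a run, it has one of length at most
$\mathit{Ack}(\kappa(k))$ \cite{LS}.
\end{description}

\begin{theorem}\label{th:ack}
For nested formats without a stack, with the format part of the input,
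Problem~\ref{prob} is \textsc{Ackermann}-complete. Hardness holds already for
${\cal Z}=\{\emptyset\}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $M$ be the stack-free machine of
Proposition~\ref{prop:machine}. By Proposition~\ref{prop:sound} and
Theorem~\ref{th:witness}, we must decide whether there is a path of type
$(d,\{1,\dots,d\})$ from $p(\zero)$ to $q(\zero)$ without breaks, balanced or
not. We build a stack-free machine that guesses such a path.

A \emph{register} is a block of $d2^d$ counters holding the coefficients of a
tuple of polynomials. We use registers $y_h,z_h$ for $0\le h\le2d$. The test
$T_h$ checks that all registers with index below $h$ are zero, so the tests
are nested. The state of $M$ is kept in the finite control. For $h=l+|S|$, the
procedure $\mathit{Sim}(l,S)$ starts with $y_h\in V(l,S)$ and all lower
registers zero. It performs any number of the following actions, in which
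arbitrary vectors are transferred one unit at a time.
\begin{itemize}
\item \emph{Transition.} Apply a transition of level $l$ to the state and to
the constant terms of $y_h$. No test is needed, since $y_h\in V(l,S)$.
\item \emph{Jump.} Choose a coordinate of $y_h$. Check that it is nonconstant
by decrementing and incrementing a coefficient. Add to it, and then subtract
from it, any number of polynomials $\mu(1+X_j)$, where $j\in S$ and $\mu$ is a
monomial over $S\setminus\{j\}$. Check again that it is nonconstant.
\item \emph{Descent}, if $l>0$. Move an arbitrary vector from $y_h$ to
$y_{h-1}$ and call $\mathit{Sim}(l-1,S)$. Move an arbitrary vector of $V(l,S)$
back and perform $T_h$.
\item \emph{Loop}, for $j\in S$. For arbitrary $v,e\in V(l,S\setminus\{j\})$,
subtract $v+X_je$ from $y_h$, add $v+e$ to $y_{h-1}$, and add $v$ to
$z_{h-1}$. Call $\mathit{Sim}(l,S\setminus\{j\})$ and check that the state of
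$M$ is the same as before the call. For arbitrary
$v',e'\in V(l,S\setminus\{j\})$, subtract $v'+e'$ from $y_{h-1}$, subtract
$v'$ from $z_{h-1}$, and add $v'+X_je'$ to $y_h$. Perform $T_h$.
\end{itemize}
Modulo the polynomials $\mu(1+X_j)$, each monomial equals its value at $-1$.
So the second action performs exactly the jumps. In the last two actions,
$T_h$ ensures that the whole result of the call is moved back, and in the last
one that $v'=v$. By induction on $h$, these actions perform a descent or a
loop, shifted by whatever was left in $y_h$. A shifted step is a step, and
leaving nothing in $y_h$ yields every step. Hence $\mathit{Sim}(l,S)$ can lead
from $c$ to $c'$ iff a path of type $(l,S)$ without breaks does. Calls have
depth at most $2d$ and can be kept in the finite control. The resulting machine
has exponential size, and (R1) applies.

\emph{Lower bound.} We use a weak computer in the style of Mayr and Meyer
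\cite{MM}, with counters $b,c_1,c_2,\dots$. Let $C_0$ be $\op{inc}\,b$, and
let $C_{k+1}$ be
\[
(\op{dec}\,b;\ \op{inc}\,c_{k+1})^*;\ \op{inc}\,b;\ \op{inc}\,c_{k+1};\
(\op{dec}\,c_{k+1};\ C_k)^*,
\]
where $*$ is nondeterministic iteration. By induction, $C_k$ has no infinite
execution, and from $b=x$ with all $c_i$ zero it can finish with $b=A_k(x)$
and all $c_i$ zero.

Given a VASS with states $p,q$, let $k$ be the value of $\kappa$ on its size.
Consider the system that starts with zero counters, sets $b$ to $k$, runs
$C_k$, and then runs the VASS from $p$, decrementing $b$ at every step. Write
it as rules without tests. The unsafe pattern has control symbol $q$, the term
$0$ for the original counters, and variables for the new ones. By (R3), this
instance is unsafe iff $q(\zero)$ is reachable from $p(\zero)$. It has no
infinite execution, so its reachable set is finite by K\"onig's lemma. It
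therefore has a finite countermodel iff it is safe. Now use (R2) and the
closure of \textsc{Ackermann} under complement.\qed
\end{proof}

\begin{corollary}
For instances of nested formats, the size of a smallest finite countermodel,
when one exists, is bounded by a computable function of the size of the
instance. No primitive recursive function is such a bound, even without stacks
and tests.
\end{corollary}

\begin{proof}
Up to renaming there are finitely many instances of each size. Decide each of
them by Theorem~\ref{th:main} and find a countermodel in the positive cases. A
primitive recursive bound would make exhaustive search primitive recursive,
contrary to Theorem~\ref{th:ack}.\qed
\end{proof}

\section{Examples}

\subsection{Readers and writers}

\begin{example}
The readers-writers system of \cite{Lis} has two counters and the nested
family ${\cal Z}=\{\emptyset,\{2\},\{1,2\}\}$. Its reachable set is
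$\{(x,0)\mid x\in\N\}\cup\{(0,1)\}$. This set is closed under $2$-jumps and
contains no unsafe pair, so the procedure of Theorem~\ref{th:main} stops with
a countermodel. If rules with left-hand side $state(0,y)$ are allowed as well,
the format is no longer nested, and Problem~\ref{prob} becomes undecidable for
it.
\end{example}

\subsection{A safe system that needs unboundedly many jumps}

\begin{example}\label{ex:four}
Take four counters $x,y,z,w$ and ${\cal Z}=\{\emptyset,\{1,2\}\}$. Let the
rules $a,b,c$ of the introduction act on $x,y$, and add
\[
\begin{array}{ll}
a'\colon & p(0,s(0),z,w)\to p(0,0,s(z),s(w)),\\
b'\colon & p(0,s(0),z,w)\to p(0,0,s(z),w),\\
c'\colon & p(x,y,s(z),s(w))\to p(x,y,z,w).
\end{array}
\]
The initial term is $p(0,0,0,0)$ and the unsafe term is $p(0,0,0,s(0))$. The
system is safe, since $x\ge y$ always holds and the new rules never fire.

For every $n$, however, sequence (\ref{eq:intro}) with $X=2n-1$ is an $n$-run
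that enables $a'$ or $b'$. So we can replay (\ref{eq:intro}) on $z,w$ with
$a',b',c'$, inserting a full copy of (\ref{eq:intro}) before each $a'$ and
each $b'$. Symbolically, this places loops and jumps in one variable inside
loops in another. By Proposition~\ref{prop:inv} there is no finite
countermodel.

Every $n$-run to the unsafe term has more than $n$ jumps. The rules preserve
$z\ge w$, so $z$ or $w$ must jump. Before that, $a'$ and $b'$ must fire at
least $n$ times in total, and each firing needs a new jump of $x$ or $y$.

Finally, all reachable terms have $w=0$, while all terms from which the unsafe
term is reachable have $w>z$. The two sets are separated by the regular
condition $w=0$, although there is no regular invariant.
\end{example}

\section{Discussion and related work}

The link between finite models and regular invariants underlies the relative
completeness results of Lisitsa \cite{LisB,Lis} and the Horn clause solver of
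Kostyukov, Mordvinov and Fedyukovich \cite{KMF}. Closure under rewriting is
essential to it and has to be read into the hypothesis of Theorem~1 of
\cite{Lis}: for any safe instance, the complement of the unsafe set is already
a regular overapproximation of the reachable terms. Boichut and H\'eam
\cite{BH} showed that a safe rewriting system may have no regular invariant.
Infinox \cite{CL} proves the absence of finite models for general formulae, by
necessarily incomplete methods. Padon et al.\ \cite{Pad} study the existence
of invariants in restricted first-order languages as a decision problem. We
know of no earlier decision procedure for the existence of regular invariants
of counter systems with nested tests or with a stack.

Semilinear invariants behave differently. They exist for every unreachable
target in a VASS \cite{LerA}, also with nested tests \cite{Bon,Gut}, so their
existence is the same problem as safety. For pushdown VASS, decidability of
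reachability is the subject of \cite{GKM}, which we do not use.

The closest earlier result is due to Clemente, Czerwi\'nski, Lasota and
Paperman \cite{CCLP}. They decide whether two VASS reachability sets can be
separated by a set defined by thresholds and residues. Guttenberg,
Czerwi\'nski and Lasota \cite{GCL} treat separability problems in the presence
of nested tests. A separator need not be closed under the rules. In our terms,
separability concerns runs that jump at a single moment, and
Example~\ref{ex:four} shows that the two questions have different answers.

Several of our tools come from this line of work. Combining a wqo on runs with
the subgroup argument of Step~4 is an idea of \cite{CCLP}. The order on runs
goes back to Jan\v{c}ar \cite{Jan}. Its version for derivation trees, with
amalgamation, is due to Leroux, Praveen, Schnoebelen and Sutre \cite{LPSS}.
The decomposition by test levels follows Reinhardt \cite{Rei} and Guttenberg
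\cite{Gut}. Evaluation at $-1$ corresponds to the $(\omega-1)$-power of finite
semigroup theory \cite{AS}, and the undecidability proof is the usual argument
by recursive inseparability. Our contribution is the polynomial paths and the
induction on counters, which together describe unboundedly many jumps by one
finite object.

Two quantitative questions remain open. With a stack, we have no complexity
upper bound for Problem~\ref{prob}. Without a stack, we have not shown that
the smallest countermodel has at most Ackermannian size.

\end{document}
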